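# A dichotomy theorem for iterated view updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the logic programs whose views can be updated well over a whole sequence of requests. A request inserts or deletes a view literal or a base fact. We compare the number of facts changed online with the least number possible in hindsight. For every function-free, range-restricted extended disjunctive program that is consistent with every database, exactly one of two cases holds. Either a deterministic choice among the minimal updates stays within a constant factor of the optimum on all databases, or every method, even a randomized one, loses a factor $\Omega(\log n)$ on some databases with at most $n$ variable facts. The first case holds exactly when each view literal depends only on facts over its own constants and those of the program, and the requests cannot form a finite configuration called a *wire*. This criterion is decidable for definite programs without constants. For arbitrary programs with $n$ variable ground rules, randomization attains the factor $n$. One fixed program requires this order of growth.

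## 1 Introduction

### 1.1 Iterated view updates

A view update translates a request on a derived fact into changes of the variable part of a knowledge base. Sakama and Inoue (2003) formulate this task by extended abduction and compute its inclusion-minimal solutions from the answer sets of an update program. There are usually several solutions, and their framework leaves the choice open. It also measures change one step at a time, whereas Eiter et al. (2002) ask for minimality over the whole history of updates.

The choice matters as soon as updates are repeated. Consider the view
$$j(x,y,z)\leftarrow r(x,y),\ s(y,z)$$
over the facts $r(a,b)$ and $s(b,c)$. The atom $j(a,b,c)$ can be deleted by removing either fact. Suppose that the system always removes $r(a,b)$, and that a user always puts it back and repeats the deletion. Every step is minimal, yet the total change grows without bound. Removing $s(b,c)$ once would have sufficed.

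### 1.2 Competitive updates

A system does not know the later requests, so it cannot always find the best history. It may still stay within a fixed factor of it. This factor is called the *competitive ratio*.

The ratio gives a quantitative form to an old question about databases: which views can be updated automatically? If the ratio is bounded, no advice about future requests can save more than a constant factor. If it is unbounded, no amount of memory or computation can replace that advice.

### 1.3 The purpose of this paper

We answer this question for all function-free, range-restricted programs that are consistent with every database. Recursion, negation as failure, disjunction, self-joins and predicates of any arity are allowed. As in the definition of Sakama and Inoue, requests may also address variable facts directly.

Theorem 3.4 gives a structural criterion for bounded ratio and shows that an unbounded ratio is at least logarithmic. Three consequences follow for this class of programs.

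- Randomization never turns an unbounded ratio into a bounded one.
- If a bounded ratio is possible at all, it is achieved by a deterministic operator that keeps a bounded amount of history per tuple of constants.
- This operator can perform a minimal view update at every step. Stepwise minimality is therefore compatible with near-optimality over the history.

Section 2 fixes the framework, and Section 3 states the dichotomy. Sections 4 and 5 prove its two halves. Section 6 considers arbitrary programs. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 View programs

We use finite extended disjunctive programs (EDPs) under the answer set semantics (Gelfond and Lifschitz 1991). We write $P\models G$ if the literal $G$ belongs to every answer set of $P$. A program is *range-restricted* if every variable of a rule occurs in a body literal outside the scope of $not$.

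Finitely many predicates are *base predicates*, which occur in no rule head. Some of the other predicates are designated as *view predicates*. A *fact* is a ground atom with a base predicate, and a *database* is a finite set of facts.

A *view program* is a function-free, range-restricted EDP $\Pi$ such that $\Pi\cup X$ is consistent for every database $X$. For instance, every function-free, range-restricted stratified normal program without integrity constraints is a view program.

The constants that do not occur in $\Pi$ are *data constants*. There are infinitely many of them, and the relation $\Pi\cup X\models G$ is invariant under their permutations. We write $con(G)$ for the set of data constants in $G$. The *size* of a fact $f$ is $|con(f)|$. Symmetric difference is written $X\sim Y$.

**Definition 2.1 (instances and requests).** An *instance* is a pair $(D,V)$ of databases. The facts in $V$ are *variable*. A *state* is a database $X$ with $X\setminus V=D\setminus V$.

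A *request* is $+G$ or $-G$, where $G$ is a ground view literal or a variable fact. A database $X$ *fulfils* $+G$ if $\Pi\cup X\models G$, and fulfils $-G$ otherwise. An instance admits only requests that some state fulfils.

A state $X'$ is a *view update* of $X$ for a request if it fulfils the request and $X\sim X'$ is inclusion-minimal with this property. This is Definition 4.1 of Sakama and Inoue (2003), specialized to variable facts.

### 2.2 Update operators

An *evolution* for a sequence $\sigma$ of $T$ requests is a sequence of states $X_0=D,X_1,\dots,X_T$ in which $X_t$ fulfils the $t$-th request. Its *cost* is $\sum_t|X_{t-1}\sim X_t|$. The least cost is denoted by $opt(\sigma)$.

**Definition 2.2 (competitive operators).** An *operator* produces an evolution, choosing $X_t$ from the instance and the first $t$ requests. It may use random bits, on which the requests do not depend. It is *minimal* if each of its steps is a view update.

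The operator is *$c$-competitive* on an instance if there is a constant $a$ such that its expected cost is at most $c\cdot opt(\sigma)+a$ for every $\sigma$. It is *strictly* $c$-competitive if $a=0$.

The usual argument for postponing moves in online algorithms shows that minimality is no restriction.

**Lemma 2.3 (minimal operators suffice).** Every operator can be converted into a minimal operator that has no greater cost on any sequence.

*Proof.* Let $Y_t$ be the states of the given operator. Among the states $X_t$ that fulfil the request and satisfy $X_{t-1}\sim X_t\subseteq X_{t-1}\sim Y_t$, choose one with an inclusion-minimal difference from $X_{t-1}$. It is a view update, and
$$|X_{t-1}\sim X_t|+|X_t\sim Y_t|=|X_{t-1}\sim Y_t|\le |X_{t-1}\sim Y_{t-1}|+|Y_{t-1}\sim Y_t|.$$
Summing over $t$ gives the result. ∎

The state $X_t$ can be computed by the update programs of Sakama and Inoue, with $X_{t-1}\sim Y_t$ as the set of abducibles.

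## 3 Local programs and wires

For a database $X$ and a ground literal $G$, put $X[G]=\{f\in X\mid con(f)\subseteq con(G)\}$.

**Definition 3.1 (local programs).** A view program $\Pi$ is *local* if, for every database $X$ and every ground view literal $G$,
$$\Pi\cup X\models G\quad\text{iff}\quad\Pi\cup X[G]\models G.$$

The requests of a local program form a finite constraint language. Let $r$ be the largest arity of a base or view predicate, and fix data constants $c_1,\dots,c_r$. For $0\le j\le r$, let $A_j$ be the power set of the set of facts $f$ with $con(f)=\{c_1,\dots,c_j\}$. Put $q=\max_j|A_j|$.

Let $u$ be a tuple of $j$ distinct data constants. The value $X(u)\in A_j$ consists of the facts of $X$ having exactly these data constants, with each $u_i$ renamed to $c_i$.

A *cell of size $j$* is an unknown ranging over $A_j$. There are two kinds of constraints on cells.

1. A *unit constraint* says that a given fact does, or does not, belong to the value of one cell. To *pin* a cell is to add unit constraints that determine its value.
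2. A *view constraint* is given by a request $\pm G$ on a view literal and an ordering $u_S$ of each subset $S\subseteq con(G)$. It has one cell of size $|S|$ for each $S$. Values $a_S$ satisfy it if the request is fulfilled by the database $X=X[G]$ with $X(u_S)=a_S$ for all $S$.

Only finitely many relations arise in this way. A *network* is a finite set of cells and constraints, each constraint being applied to distinct cells of the appropriate sizes. Its cells carry no constants. A network is a *tree* if its incidence graph between cells and constraints is a tree.

**Definition 3.2 (wires).** A *wire* is a tree $W$ with two distinct cells $in$ and $out$ of the same size $j$, a set $B\subseteq A_j$, and two solutions $s_0,s_1$ such that

1. every solution with its value at $in$ in $B$ has its value at $out$ in $B$;
2. $s_1(in)=s_1(out)\in B$ and $s_0(in)=s_0(out)\notin B$.

We write $W^w$ for the concatenation of $w$ copies of $W$, in which $out$ of each copy is identified with $in$ of the next. It is again a wire.

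**Example 3.3.**

(a) The projection $p(x)\leftarrow r(x,y)$ is not local. Neither is transitive closure.

(b) The view $p(x,y)\leftarrow a(x),\ e(x,y),\ not\ a(y)$ is local but has a wire. Take the constraint of $-p(u,v)$ and require $e(u,v)$ by a unit constraint. The ends are the cells of $u$ and $v$, and $B$ consists of the values containing $a(c_1)$.

(c) Suppose that each view is defined by one definite rule over base predicates, and that all variables of this rule occur in its head. The program is local and has no wire.

Indeed, each insertion constraint demands certain facts, and each deletion constraint is preserved when facts are removed. Given a wire $W$, assign to each cell of $W^2$ just the demanded facts. Then give the first cell its value under $s_1$ and the last cell its value under $s_0$. No constraint contains both ends, so this is a solution. It contradicts condition 1.

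The same argument, with $b$ replaced by its complement, applies to $p(x,y)\leftarrow a(x),\ e(x,y),\ not\ b(y)$.

**Theorem 3.4 (dichotomy for iterated view updates).** Let $\Pi$ be a view program.

1. Suppose that $\Pi$ is local and has no wire. Then there is a constant $c$, depending only on $\Pi$, and a deterministic minimal operator that is strictly $c$-competitive on every instance.
2. Otherwise there is $\varepsilon>0$ such that, for all sufficiently large $n$, some instance with at most $n$ variable facts has no $(\varepsilon\log n)$-competitive operator. This includes randomized and nonminimal operators.

Part 1 is Proposition 4.3. Part 2 follows from Propositions 5.1 and 5.5.

**Proposition 3.5 (deciding the dichotomy).** For definite view programs without constants, it is decidable which case of Theorem 3.4 holds.

*Proof.* Up to renaming, there are finitely many pairs $(G,X)$ with $X=X[G]$ and $\Pi\cup X\models G$. Read each pair as a conjunctive query with head $G$ and body $X$. Definite queries are preserved by homomorphisms. Hence $\Pi$ is local iff each view is contained in the union of its conjunctive queries. This containment is decidable (Chaudhuri and Vardi 1997).

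For a local program, first compute the sets that trees define at one cell. Start with the sets $A_j$. Close under intersection and under projection of a constraint whose cells are restricted to sets already obtained.

Next, project these restricted constraints onto pairs of distinct cells, and close under composition. Both closures are finite. The second consists of the relations that trees define between two distinct cells, and Definition 3.2 can be checked on them. ∎

## 4 Updates with bounded ratio

In this section $\Pi$ is local and has no wire.

### 4.1 Conflicts and labels

A *conflict* is an unsatisfiable network without isolated cells that becomes satisfiable when any constraint is removed. Every conflict is connected.

**Lemma 4.1 (bounded tree conflicts).** There is $h\ge1$ such that every conflict that is a tree has at most $h$ constraints.

*Proof.* At a cell of a tree conflict, each branch excludes a value that all other branches allow. So the cell has at most $q$ branches. A constraint has at most $2^r$ cells. It therefore suffices to bound the length of paths.

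Let $x_1,x_2,\dots$ be the cells on a path. At an inner cell $x_i$, let $B_i$ be the set of values allowed by the branch containing $x_{i-1}$. Let $C_i$ be the set allowed by the other branches together. These sets are disjoint, and by minimality both are nonempty.

On a sufficiently long path, two inner cells $x_i,x_{i'}$ with $i<i'$ have the same size and the same pair $(B,C)$. Take the branch defining $B_{i'}$ and remove the branch defining $B_i$. The remaining tree $W$ defines a relation $R$ from $x_i$ to $x_{i'}$. The image of $B$ under $R$ is $B$, and the preimage of $C$ is $C$.

Thus each element of $B$ has a predecessor in $B$, and each element of $C$ has a successor in $C$. Both sets contain an $R$-cycle of length at most $q$. The concatenation of $q!$ copies of $W$ is then a wire, a contradiction. ∎

A *label* of size $j$ is a sequence $(L^1,\dots,L^h)$ of nonempty subsets of $A_j$. We put $L^0=A_j$.

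Suppose that the cells of a constraint carry labels. For $d\ge1$, a value $a\in L_x^d$ is *supported* if the constraint has a solution with value $a$ at $x$ and a value in $L_y^{d-1}$ at each other cell $y$. The tuple of labels is *closed* for the constraint if all these values are supported.

We use the sparse incomparability lemma in the form proved by Feder and Vardi (1998). For finite relational structures $I,A$ and any $g$, there is a finite structure $I'$ of girth greater than $g$ that maps homomorphically to $I$, and that maps to $A$ iff $I$ does.

**Lemma 4.2 (from labels to values).** There is a map $\varphi$ from labels to values of the same size that sends each closed tuple to a solution of its constraint. Moreover, $\varphi(\{a\},\dots,\{a\})=a$.

*Proof.* Let $I$ have the labels as cells and one constraint for each closed tuple. Here a constraint may repeat a cell. We must show that $I$ is satisfiable.

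Every tree with at most $h$ constraints that maps homomorphically to $I$ is satisfiable. Indeed, root the tree at a cell and count depth in constraints. By induction on $d$, if the subtree below $x$ has depth at most $d$, every value in $L_x^d$ extends to that subtree.

Suppose that $I$ is unsatisfiable. Treating sizes as unary relations, we obtain from the sparse incomparability lemma an unsatisfiable network $I'$ that maps to $I$ and has no cycle with at most $hq$ constraints. By Lemma 4.1 and the preceding paragraph, $I'$ contains no tree conflict.

We pin its cells one at a time without creating a tree conflict. Suppose that this fails at a cell $x$. Then, for each value $a$, pinning $x$ to $a$ creates a tree conflict $T_a$ containing $x$. The union of the $T_a$, without the new pins, is connected and unsatisfiable. It has at most $hq$ constraints, so it is a tree. It therefore contains a tree conflict that was already present, a contradiction.

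When all cells are pinned, each constraint forms a satisfiable tree with the pins on its cells. So the pinned values satisfy $I'$, again a contradiction.

Finally, $(\{a\},\dots,\{a\})$ is closed for every unit constraint that $a$ satisfies. Its image must therefore be $a$. ∎

### 4.2 The update operator

The operator records in its labels the values that it regards as possible for an optimal evolution. Whenever it uses such information, it also forgets it. In this way one outdated observation cannot cause many changes.

**Proposition 4.3 (bounded ratio).** Part 1 of Theorem 3.4 holds.

*Proof.* Order the data constants linearly, and regard each increasing tuple $x$ of length at most $r$ as a cell. Initially $L_x^d=\{D(x)\}$ for $1\le d\le h$. The values assigned by $\varphi$ describe a database $Z$, which is initially $D$.

For a request on $G$, take its view or unit constraint. Add the unit constraints saying that every fact $f\notin V$ with $con(f)\subseteq con(G)$ has its status in $D$. Every state fulfilling the request satisfies these constraints.

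While $Z$ violates one of them, perform the following *step*. By Lemma 4.2, the violated constraint has an unsupported value $a\in L_x^d$.

1. Remove $a$ from $L_x^d$.
2. If $d>1$, reset $L_y^{d-1}$ to the full set of values for every other cell $y$ of the constraint.
3. If $L_x^d$ is empty, reset it to the full set.

When the loop ends, output $(Z\cap V)\cup(D\setminus V)$. By locality this state fulfils the request.

To count the steps, fix an optimal evolution and let it make its move before the loop begins. Let $e_x$ be its current value at $x$. Put
$$K=q2^r,\qquad \alpha_d=(K+1)^d,\qquad \beta_d=(h-d+1)\alpha_{h+1},$$
and define
$$\Psi=\sum_x\sum_{d=1}^h\Big(\alpha_d\,|L_x^d\setminus\{e_x\}|+\beta_d\,[e_x\notin L_x^d]\Big).$$
The bracket is $1$ if its condition holds and $0$ otherwise. The potential $\Psi$ is nonnegative and initially zero. Each fact changed by the optimal evolution raises it by at most $h(\alpha_h+\beta_1)$.

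Each step lowers $\Psi$ by at least one. There are two cases for items 1 and 2.

- If $a\ne e_x$, they change $\Psi$ by at most $-\alpha_d+K\alpha_{d-1}\le-1$.
- Suppose that $a=e_x$. The optimal state satisfies the constraint, but $a$ is unsupported. So $e_y\notin L_y^{d-1}$ for some other cell $y$, and in particular $d>1$. The change is at most $\beta_d-\beta_{d-1}+K\alpha_{d-1}\le-1$.

Item 3 does not raise $\Psi$, because $\beta_d\ge q\alpha_d$.

Hence there are at most $h(\alpha_h+\beta_1)\,opt(\sigma)$ steps. In particular, every loop terminates. A step changes at most $2^r\log_2q$ facts of $Z$, so the operator is strictly competitive with a constant depending only on $\Pi$. Lemma 2.3 makes it minimal. ∎

Only cells that occur in requests need a stored label, and each label has a bounded number of bits.

## 5 Updates with unbounded ratio

### 5.1 Nonlocal programs

A nonlocal view has many independent translations of one request. The classical lower bound for paging (Fiat et al. 1991) then applies.

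**Proposition 5.1 (nonlocal programs).** If $\Pi$ is not local, the conclusion of part 2 of Theorem 3.4 holds.

*Proof.* There are a database $X$ and a request $\rho$ on a literal $G$ such that $X$ fulfils $\rho$ and $X[G]$ does not. Put $D=X[G]$ and $E=X\setminus D$. Rename the data constants outside $con(G)$ apart to obtain disjoint copies $E_1,\dots,E_L$ of $E$. Let $V$ be their union. Each state $D\cup E_i$ fulfils $\rho$.

A *round* consists of $\rho$ followed by the deletions of all facts of $E_i$, where $i$ is chosen uniformly and independently. After $\rho$, the state of the operator meets some $E_j$. Its expected cost in a round is therefore at least $1/L$.

Divide the rounds greedily into maximal phases that omit some index. The lengths of the phases are independent and have mean $LH_{L-1}$, where $H_{L-1}=\sum_{i<L}1/i$. An offline evolution can serve a phase from $D\cup E_j$, where $j$ is an omitted index. It pays at most $2|E|$ per phase.

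Letting the number of rounds grow shows that the ratio is at least $H_{L-1}/(2|E|)$. Since $|V|=L|E|$, the result follows. ∎

### 5.2 Realizing a wire by requests

Now let $\Pi$ be local and have a wire. A network ignores one feature of databases: requests that share a set of constants also share all its subsets. Distinct cells may therefore stand for the same facts. We deal with this by choosing a suitable wire and making all facts affected by such coincidences cheap.

**Lemma 5.2 (normal wires).** There are a wire $W$ and a number $k$ with the following properties.

1. The solutions $s_0$ and $s_1$ agree on all cells of size greater than $k$. Each such cell belongs to at most one view constraint.
2. A solution with its value at $in$ in $B$ and a solution with its value at $out$ outside $B$ always differ on some cell of size at least $k$.

*Proof.* The *level* of a wire is the largest size of a cell on which $s_0$ and $s_1$ differ. Choose a wire of least level $k$.

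The two solutions differ at every cell on the path from $in$ to $out$. Otherwise they could be joined at that cell, giving a solution that starts in $B$ and ends outside $B$.

Split every cell of size greater than $k$ into one copy for each view constraint containing it. Pin the copies to the common value of $s_0$ and $s_1$. Keep only the component containing the path from $in$ to $out$. Each solution of this component extends by $s_0$ to a solution of the original tree. So the component is a wire $W_0$ with property 1.

Put $W=W_0^{q^2}$, which also has property 1. Suppose that solutions $t_1,t_0$ violate property 2. At the $q^2+1$ ends of the copies, all values of $t_1$ lie in $B$ and all values of $t_0$ lie outside $B$. Two of these cells carry the same pair of values. The part between them is a wire whose two solutions agree on all cells of size at least $k$. This contradicts the choice of $k$. ∎

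For an integer $m\ge2$, the *weighted cost* of changing a fact of size $j$ is $m^j$.

**Lemma 5.3 (eliminating weights).** Let $(D,V)$ be an instance with $D\subseteq V$. There is an instance with at most $m^r|V|$ variable facts such that any $c$-competitive operator for it yields a randomized $c$-competitive operator for $(D,V)$ under weighted cost.

*Proof.* Replace each data constant by $m$ copies. A *lift* of a fact or request replaces each of its data constants consistently by one of the copies. The new instance consists of all lifts of $D$ and of $V$. Replace each request by a list of all its lifts.

By locality, an evolution of the original instance lifts to an evolution of the new one. The cost of the lifted evolution is the weighted cost of the original.

Conversely, choose one copy of each constant uniformly and independently, and simulate the given operator. When it serves the chosen lift of a request, restrict its state to the chosen copies and rename them back. By locality the result fulfils the original request. Each lifted fact of size $j$ is chosen with probability $m^{-j}$. So the expected weighted cost is at most the expected cost of the simulated operator. ∎

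Let $N$ be a tree. Give a root cell a tuple of distinct data constants and traverse $N$ from this cell. On reaching a view constraint, keep the constants of the cell through which it was reached, and use fresh ones for the rest of its request. This gives a tuple to every cell and turns every constraint into a request.

Let $V_N$ consist of all facts whose set of data constants is that of some cell. A state gives a value to each cell. It fulfils one of the requests iff these values satisfy the corresponding constraint. We need the following observation.

> (∗) If two distinct cells of size $j$ have the same set of constants, the path between them contains a cell of size greater than $j$ that belongs to two view constraints on the path.

Indeed, each constant occupies a connected part of the tree, so every cell on the path contains the common set. Two cells of one view constraint have different sets. Hence the second cell on the path is larger than the ends and is an inner cell.

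Within a subnetwork of $N$, a *$j$-cluster* is a maximal set of constraints connected through cells of size less than $j$. Thus a $0$-cluster is a single constraint. Distinct $j$-clusters share only cells of size at least $j$.

We associate a sequence of requests with each cluster. The sequence of a $0$-cluster is its request. The sequence of a $(j+1)$-cluster is the concatenation of the sequences of its $j$-clusters, repeated $m$ times. Put $\gamma=2^r\log_2q$.

**Lemma 5.4 (enforcing clusters).** Let $M$ be a $j$-cluster with $|M|$ constraints.

1. Suppose that an evolution pays weighted cost less than $m^j$ during the sequence of $M$. Then its values on the cells of $M$ of size at least $j$ are constant and extend to a solution of $M$.
2. Suppose that the current state agrees with a solution $s$ of $M$ on those cells. Then the sequence can be served by changing only facts of size less than $j$, at weighted cost at most $j\gamma|M|m^{j-1}$.

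*Proof.* Both statements are immediate for $j=0$. Let $M$ be a $(j+1)$-cluster.

1. If the cost is less than $m^{j+1}$, no fact of size at least $j+1$ changes. Moreover, some repetition costs less than $m^j$. During it, all values of size at least $j$ are constant. By induction they extend to a solution of each $j$-cluster. These solutions agree on shared cells and together solve $M$.

2. Since $N$ is a tree, two constraints of $M$ can share only a cell of size at most $j$. By (∗), distinct cells of $M$ of size $j$ stand for disjoint sets of facts. Set these cells as in $s$, at cost at most $\gamma|M|m^j$. By induction, each of the $m$ repetitions then costs at most $j\gamma|M|m^{j-1}$. The total is at most $(j+1)\gamma|M|m^j$. ∎

### 5.3 The lower bound for wires

In the *line game*, a player occupies a position in $\{0,\dots,L\}$. Each request is a nonempty set of positions. The player must move into this set and pays the distance moved.

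Bubeck, Coester and Rabani (2023) prove that the randomized $L$-server problem has ratio $\Omega(\log L)$ on every metric space with more than $L$ points. On $L+1$ points of a line, the uncovered point plays the line game with requests that forbid one position. Hence the line game has ratio $\Omega(\log L)$.

**Proposition 5.5 (programs with wires).** If $\Pi$ is local and has a wire, the conclusion of part 2 of Theorem 3.4 holds.

*Proof.* Take $W$ and $k$ from Lemma 5.2. Call a cell or fact *heavy* if its size is at least $k$. Concatenate copies $W_1,\dots,W_{2L-1}$ of $W$ to form a tree $N$. Use the instance $(\emptyset,V_N)$, with weights given by $m=(L+1)^3$. By (∗) and Lemma 5.2(1), distinct heavy cells stand for disjoint sets of facts.

*Links.* For a state and $1\le i\le L$, put $z_i=1$ if its heavy values on $W_{2i-1}$ extend to a solution of that copy whose value at $in$ lies in $B$. Otherwise put $z_i=0$. Also put $z_0=1$ and $z_{L+1}=0$. Changing one heavy fact changes at most one $z_i$.

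Define $L+1$ networks, called *links*.

- For $1\le i<L$, link $i$ is $W_{2i-1}\cup W_{2i}\cup W_{2i+1}$.
- Link $0$ pins the heavy cells of $W_1$ as in $s_1$.
- Link $L$ pins the heavy cells of $W_{2L-1}$ as in $s_0$.

To *issue* a link is to issue the sequences of all its $k$-clusters. We claim that
$$\text{if less than }m^k\text{ is paid while link }i\text{ is issued, then }z_i\le z_{i+1}.\tag{1}$$
By Lemma 5.4(1), the heavy values extend to a solution of the link. Suppose that $1\le i<L$ and $z_i=1$. By Lemma 5.2(2), this solution leaves $W_{2i-1}$ with a value in $B$. It then enters $W_{2i+1}$ with a value in $B$, so $z_{i+1}=1$. Link $0$ forces $z_1=1$. Link $L$ forces $z_L=0$, again by Lemma 5.2(2).

A state is *in position $p$* if its heavy cells follow $s_1$ on $W_1,\dots,W_{2p-1}$ and follow $s_0$ elsewhere. There is a constant $C$, independent of $L$, with the following two properties.

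- Passing from position $p$ to an adjacent position costs at most $Cm^k$. This holds because $s_0$ and $s_1$ agree above size $k$.
- In position $p$, any link other than link $p$ can be served at cost at most $Cm^{k-1}$ without leaving the position. This is Lemma 5.4(2).

*Simulation.* Suppose that $\mathcal O$ is $c$-competitive under weighted cost. We construct a player for the line game, starting at $0$. For a request $R$, give $\mathcal O$ a sequence of $L$ *passes*, each of which issues all links $i\notin R$.

Let $p$ be the position of the player. Let $\Phi$ be the number of indices $1\le i\le L$ with $z_i\ne[i\le p]$.

Suppose first that some pass costs less than $m^k$. During this pass $z$ is constant. By (1), every position $i$ with $z_i=1$ and $z_{i+1}=0$ belongs to $R$. Until $p$ is such a position, move it left if $z_p=0$ and right otherwise. Each move lowers $\Phi$ by one.

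Suppose instead that every pass costs at least $m^k$. Move the player to any point of $R$. This costs at most $L$ and raises $\Phi$ by at most $L$, while $\mathcal O$ has paid at least $Lm^k$.

Apart from this, $\Phi$ rises by at most one for each heavy fact changed by $\mathcal O$. Therefore
$$\text{cost of the player}\ \le\ L+3m^{-k}\cdot(\text{weighted cost of }\mathcal O).\tag{2}$$
On the other hand, if $T$ line requests have offline cost $o$, the simulated sequence has weighted optimum at most
$$Cm^k o+Cm^{k-1}TL(L+1)+a_0,\tag{3}$$
where $a_0$ is the cost of first reaching position $0$.

*Bounding the number of requests.* We filter the line requests $R_1,R_2,\dots$ before simulating them. Define the work function by
$$\omega_0(p)=p,\qquad \omega_t(p)=\min_{p'\in R_t}\big(\omega_{t-1}(p')+|p-p'|\big).$$
It is integer-valued, $1$-Lipschitz in $p$ and nondecreasing in $t$. Its minimum is the offline cost. Let
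$$S_t=\{p\mid \omega_t(p)<\omega_t(p')+|p-p'|\text{ for all }p'\ne p\}.$$
Then $S_t\subseteq R_t$ and $\omega_t(p)=\min_{p'\in S_t}(\omega_t(p')+|p-p'|)$. Since $\omega_t=\omega_{t-1}$ on $R_t$, replacing $R_t$ by $S_t$ leaves $\omega_t$ unchanged.

Simulate $S_t$ when $\omega_t\ne\omega_{t-1}$, and do nothing otherwise. In the latter case the player is already in $S_{t-1}=S_t\subseteq R_t$. The filtered sequence has the same offline cost $o$. Each of its requests raises $\sum_p\omega_t(p)$, so its length is at most $(L+1)(o+L)$.

By the choice of $m$, the bound (3) is now at most $2Cm^k(o+L)+a_0$. By (2), the player is $6Cc$-competitive. Hence $c=\Omega(\log L)$.

Lemma 5.3 transfers this bound to an unweighted instance with $O(L^{3r+1})$ variable facts. The result follows. ∎

This completes the proof of Theorem 3.4.

## 6 Arbitrary programs

We next bound how large the ratio can be. Let the knowledge base be any EDP, possibly with integrity constraints, and let $V$ be a set of $n$ variable ground rules. Identify a state with the subset of $V$ that it contains, and let $D$ be the initial subset. A request determines a nonempty set of states, namely the consistent ones that fulfil it. Lemma 2.3 remains valid.

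**Theorem 6.1 (a general upper bound).** There is a randomized minimal operator that is strictly $n$-competitive.

*Proof.* Let $\omega_t(X)$ be the least cost of serving the first $t$ requests and then moving to $X$. For each $v\in V$, draw $g_v$ independently and uniformly from $(-1,1)$. Let $Y_t$ minimize
$$\omega_t(X)+\sum_{v\in X}g_v .$$
The minimizer is almost surely unique, and $Y_0=D$.

The state $Y_t$ fulfils the $t$-th request. Otherwise $\omega_t(Y_t)=\omega_t(X)+|X\sim Y_t|$ for some fulfilling state $X\ne Y_t$. Since $|g_v|<1$, this $X$ would have a smaller objective value.

Fix $v$ and all $g_u$ with $u\ne v$. Omit $g_v$ from the objective. Let $a_t$ and $b_t$ be its minima over the states without $v$ and with $v$, respectively. Both are nondecreasing in $t$, and almost surely $v\in Y_t$ iff $g_v<a_t-b_t$. So the expected number of changes of $v$ is at most
$$\tfrac12(a_T+b_T-a_0-b_0).$$
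Let $X^*$ be the last state of a fixed optimal evolution. Then
$$a_0+b_0=1+2\sum_{u\in D\setminus\{v\}}g_u,\qquad a_T+b_T\le2\,opt(\sigma)+1+2\sum_{u\in X^*\setminus\{v\}}g_u .$$
The sums have mean zero. Thus $v$ changes at most $opt(\sigma)$ times in expectation. Sum over $v$ and apply Lemma 2.3. ∎

**Proposition 6.2 (a linear lower bound).** There is a fixed nonrecursive normal view program that has, for infinitely many $n$, an instance with $n$ variable facts on which every randomized operator has ratio $\Omega(n)$.

*Proof.* By Gallager (1963), there are constants $w$ and $\delta>0$ with the following property. For infinitely many $n$, some binary linear code of length $n$ has dimension and minimum distance at least $\delta n$, and is defined by parity checks on $w$ positions each.

Define the view $odd(x_1,\dots,x_w)$ to hold when all $item(x_i)$ hold and an odd number of the $a(x_i)$ hold. Take $n$ invariable facts $item(i)$ and $n$ variable facts $a(i)$. Fix $\lceil\delta n\rceil$ positions whose bits are independent and uniform in a random codeword.

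In each phase, choose a fresh random codeword. Stage $j$ of the phase makes $n$ passes through the requests imposing all parity checks and the bits of this codeword at the first $j$ fixed positions. The offline cost is at most $n$ per phase.

In stage $j$, an operator either pays at least $n$ or spends a whole pass at a codeword with the revealed bits. In the second case the next bit contradicts this codeword with probability $1/2$. Two consecutive stages thus cost at least $\delta n/2$ in expectation. A phase costs $\Omega(n^2)$. ∎

## 7 Related work

### 7.1 View update

Bancilhon and Spyratos (1981) resolve the ambiguity of view updates by keeping a complement of the view constant. Dayal and Bernstein (1982) give conditions for correct translations. Kimelfeld, Vondrák and Williams (2012) prove a complexity dichotomy for deletion from conjunctive views without self-joins. Comer and Tannen (2026) study the complexity of minimum repairs for a missing answer.

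These works concern the correctness of a translation or the time needed to find one. Theorem 3.4 concerns the information available when a translation is chosen, and its lower bounds need no complexity assumption. We know of no earlier classification of views by competitive ratio.

### 7.2 Update histories

Alferes et al. (2000) and Eiter et al. (2002) give semantics to whole sequences of programs. Berger, Lehmann and Schlechta (1999) define iterated update through the last states of preferred histories. In these approaches a later request may change the preferred account of the past. Our operators must pay for changes already made, and the best history serves as their benchmark.

### 7.3 Online algorithms

An instance of our problem is a metrical service system on a Boolean cube, and hence a metrical task system (Borodin, Linial and Saks 1992). Work functions and their supports are standard tools of that theory. Particular online constraint problems have been studied, including vertex recoloring (Azar et al. 2022) and packing and covering (Bhattacharya et al. 2023).

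The cube also arises in the generalized $k$-server problem on uniform metrics. Bienkowski, Jeż and Schmidt (2019) prove a linear lower bound for that problem using codes, and Proposition 6.2 adapts their idea to a fixed program. Hwang (2026) gives tight bounds for that problem. We therefore do not claim the order of growth in Section 6 as new.

The proof of Theorem 6.1 combines the perturbed leader of Kalai and Vempala (2005) with the perturbed work function of Sellke (2020).

### 7.4 Constraint satisfaction

The absence of wires is a form of *finite duality*. Lemmas 4.1 and 4.2 belong to the theory developed by Feder and Vardi (1998), Nešetřil and Tardif (2000), Larose, Loten and Tardif (2007), and Briceño et al. (2021). In particular, labels are a bounded-depth form of arc consistency. Larose and Tesson (2009) use relations similar to wires to prove hardness results.

The new steps are the conversion of finite duality into a strictly competitive operator, and the converse for overlapping tuples of arbitrary arity in Section 5.

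## 8 Conclusion

For function-free, range-restricted programs that are consistent with every database, we have characterized when stepwise minimal change can stay within a constant factor of the best history. This is possible exactly for local programs without wires. For all other such programs, the loss is at least logarithmic in the number of variable facts. Randomization always keeps it at most linear.

Two questions remain open. We have not classified the growth rates between $\log n$ and $n$. The dichotomy also does not cover integrity constraints that exclude some databases, or systems that forbid direct requests on base facts, although Theorem 6.1 applies in both settings.
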